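# STDP with bounded excitability learns every strictly positive distribution in sufficiently large winner-take-all circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

According to a theorem of Pecevski and Maass (2016), STDP and intrinsic plasticity drive the internal model of a winner-take-all module to a local minimum of its Kullback-Leibler (KL) divergence from a target distribution $p^*$. We give conditions under which the same rules reach $p^*$ itself. The target must be strictly positive, and the number of hidden neurons must exceed an explicit polynomial in the number of input patterns and $1/\min p^*$. The excitability of each neuron is capped, and the lower bound on the weights recedes during learning. With a logarithmically decreasing learning rate, the divergence then tends to zero almost surely from every initial state. With a suitable Robbins-Monro schedule, it does so with probability arbitrarily close to one. If one group of parameters is plastic at a time, expected divergence $\varepsilon$ is reached after $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ examples, with a constant that depends on the target and the circuit. Without the cap, suboptimal local minima can persist at every circuit size. All results concern the idealized model with one hidden spike per example.

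## Significance statement

A network that answers queries by sampling is only as accurate as the distribution it has learnt. Convergence to a local optimum leaves this accuracy undetermined. We show that, in large idealized circuits with strictly positive targets, limiting the excitability of single neurons removes all suboptimal local minima. With suitable learning rates, the randomness of examples and spikes then suffices for STDP to find the target.

## Introduction

Building on Nessler et al. (2013), Pecevski and Maass (2016) proposed a network module that learns a joint distribution $p^*(\mathbf x,z)$ from examples. Its hidden neurons form winner-take-all (WTA) circuits and represent a mixture of product distributions. Its plasticity rules implement online Expectation Maximization (EM). Their main theorem asserts convergence to a local minimum of the KL divergence. It gives no bound on the value of that minimum, and no rate.

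One might expect additional hidden neurons to solve this problem. We show that they do not remove the bad minima. Almost all neurons can crowd onto one pattern, while a single highly excitable neuron serves all other patterns poorly.

A cap on excitability prevents this. Every overrepresented pattern is then shared by many neurons, and these can be rearranged without changing the internal model until one of them can move to a neighbouring pattern. We turn this observation into global convergence theorems for the stochastic plasticity rules. The target has to be strictly positive, but it need not have separated modes or be a mixture of few components.

## Results

### A learning module with bounded excitability

The input $\mathbf x=(x_1,\dots,x_I)$ ranges over $X=\prod_i\{1,\dots,M_i\}$. Put $D=|X|$ and $M=\max_iM_i$. The output $z$ takes $L\ge2$ values, and we assume $p_{\min}=\min p^*(\mathbf x,z)>0$.

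Each value $l$ of $z$ has a population of $J$ hidden neurons, with weights $w^l_{jim}$ and biases $b^l_j$. These are the parameters $\hat w,\hat b$ of Pecevski and Maass. The internal model and its error are

$$p(\mathbf x,l;\theta)\propto\sum_{j}\exp\Big(b_j^l+\sum_iw^l_{jix_i}\Big),\qquad \mathcal U(\theta)=D_{KL}\big(p^*\,\|\,p(\cdot\,;\theta)\big).$$

We use the discrete-time process of their convergence proof. At each step an independent example $(\mathbf x,l)\sim p^*$ arrives. One neuron of population $l$ wins, with probability proportional to its term in the sum above. Let $a_j=1$ for the winner and $a_j=0$ for all other hidden neurons. Then

$$\Delta w_{jim}=\eta\,a_j\big(\mathbf 1[x_i=m]\,e^{-w_{jim}}-1\big),\qquad \Delta b_j=\eta\,\big(a_je^{-b_j}-1\big).\tag{1}$$

The constant factor $\tau$ of the original bias rule is absorbed into its learning rate. Initially and after each step, the parameters are clipped so that

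$$\eta\le e^{w_{jim}}\le1,\qquad \varphi\le e^{b_j}\le 1/J,\tag{2}$$

where $0<\varphi\le\min_lp^*(z=l)/J$ is fixed. The rules (1) are the original ones. The intervals (2) are new: the bias cap is $-\log J$ instead of $0$, and the weight floor recedes with $\eta$. Our size condition is

$$J\ge 2ID/p_{\min}.\tag{3}$$

### Bounded excitability removes suboptimal local minima

Under (3), every local minimum of the objective of the capped module represents $p^*$ exactly (Proposition 1 in Methods). Without the cap, one fixed target over three binary inputs has a local minimum with $\mathcal U>0.05$ for every $J\ge2$ (Proposition 2).

Counting parameters shows that almost every target needs $J\ge D/(1+\sum_i(M_i-1))$ to be represented at all. For $p_{\min}$ of order $1/(LD)$, condition (3) asks for order $ILD^2$ neurons per population.

### The plasticity rules converge to the target distribution

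Assume (2) and (3), and let the learning rate after $n$ examples be of order $1/(\log n\,\log\log n)$. Then $\mathcal U\to0$ almost surely from every initial state, even if all hidden neurons start out identical (Theorem 1a). Switching late enough to a rate of order roughly $n^{-3/4}$ gives a schedule with $\sum\eta=\infty$ and $\sum\eta^2<\infty$, as in the original theorem. For such a schedule, $\mathcal U\to0$ with probability as close to one as desired (Theorem 1b).

A polynomial rate is obtained if plasticity is gated, so that at any time only the biases, or only the synapses from one input variable, can change. After at most $n$ examples the expected divergence is then $O(\log n/\sqrt n)$ (Theorem 1c).

### Recursive combinations of modules learn the full distribution

Suppose each variable of a strictly positive joint distribution has a module that satisfies (2) and (3). In the idealized sampling regime, the stationary distribution of the network then converges to the joint distribution. The same holds for posteriors given clamped evidence (Theorem 2).

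## Discussion

Our conclusion is stronger than that of Pecevski and Maass, but it needs more assumptions. It says nothing about small circuits, or about arbitrary Robbins-Monro schedules. Targets with zeros are covered only approximately: replacing a fraction $\varepsilon$ of the examples by uniform ones gives a strictly positive target within total variation $\varepsilon$ of the original.

### Related work

The model, and the observation that STDP normalizes the weights, are due to Nessler et al. (2013) and Pecevski and Maass (2016). Habenschuss et al. (2012) interpreted homeostatic control of excitability as EM with posterior constraints. Our cap is a related constraint. Dexheimer et al. (2025) proved convergence rates for a different STDP rule, which selects the strongest input.

The global guarantees for EM known to us concern other settings.

- Zhou et al. (2025) treat well-separated Gaussian mixtures, with random initialization and nearly optimal updates of the mixing weights.
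- Balanov and Bendory (2026) treat population EM for univariate Gaussian mixtures.
- Li et al. (2026) treat a particle method for logistic mixtures, with random initialization and exact reweighting.

For mixtures of product distributions, Kubjas et al. (2015) describe the fixed points of EM, and Zhang et al. (2019) study escape from one-cluster solutions with two components. Theorem 1 covers every strictly positive target and every initial state, for an online rule that uses each example once.

Several ideas in the proofs are borrowed. Moving along a set on which an overparameterized model is constant is used by Haeffele and Vidal (2015). They obtain non-increasing paths to a global optimum, which is compatible with the suboptimal minima of Proposition 2. Our rounding step is the Shapley-Folkman argument (Starr, 1969). Gating is an online form of conditional maximization (Meng and Rubin, 1993), and we analyze it with the relative-entropy potential of Kivinen and Warmuth (1997). Networks of separately learnt conditionals were studied by Heckerman et al. (2000).

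Avoidance theorems such as that of Mertikopoulos et al. (2020) require strict saddles, which we do not assume. We use large deviations for step sizes $o(1/\log n)$ instead. This is an established technique (see Benaïm, 1999), and we claim no novelty for it. In contrast to annealing (Gelfand and Mitter, 1991), no noise is injected.

### Questions for further research

We do not know whether (3) can be reduced to nearly $1/p_{\min}$, or whether gating is needed for a polynomial rate. Our constants may be exponentially large in $J$, so no claim is made about efficiency as the circuit grows.

### Summary

In sufficiently large idealized modules with capped excitability and suitable learning rates, STDP and intrinsic plasticity learn every strictly positive target distribution.

## Methods

### Definitions and assumptions

The parameters of each population evolve as a Markov chain of their own. We therefore fix $l$, drop it from the notation, and put $g(\mathbf x)=p^*(\mathbf x,l)$. The *outcome* of a step is either a pair $(\mathbf x,j)$ of input and winner, or *idle* if the example belongs to another population. Write $|f|=\sum_{\mathbf x}f(\mathbf x)$, and define

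$$u=e^w,\quad v=e^b,\quad s_{ji}=\sum_mu_{jim},\quad \mu_{jim}=u_{jim}/s_{ji},\quad \mu_j(\mathbf x)=\prod_i\mu_{jix_i},$$

$$q=\sum_jv_j\mu_j,\qquad \tilde q(\mathbf x)=\sum_jv_j\prod_iu_{jix_i},\qquad r=g/q.$$

The normalized parameters $(\mu,v)$ lie in a polytope $\Theta$, the product of the closed simplices for the $\mu_{ji}$ and the box $[\varphi,1/J]^J$. On $\Theta$ we use the objective

$$F=\sum_{\mathbf x}\Big(g\log\frac gq-g+q\Big)\ge0.$$

It is finite exactly when $q>0$, and zero exactly when $q=g$. We write $F(\theta)$ for its value at the normalized parameters of a state $\theta$.

Let $R_j$ be the mean of $r$ under $\mu_j$, and let $R_{jim}$ be the same mean with $x_i$ set to $m$. Then $\partial F/\partial v_j=1-R_j$. The derivative of $F$ along a change $d$ of $\mu_{ji}$ with $\sum_md_m=0$ is $-v_j\sum_md_mR_{jim}$. Failure of normalization is measured by

$$\sigma_i=\sum_j|s_{ji}-1|,\qquad \sigma=\sum_i\sigma_i.$$

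**Schedules.** Fix an integer $k_1\ge3$.

- *Ungated schedule.* Stage $k\ge k_1$ consists of $2^k$ examples. All parameters are plastic, with rate $\eta_k=2^{-3(k-k_0)_+/4}/(k\log k)$. Here $k_1\le k_0\le\infty$.
- *Gated schedule.* Block $0$ consists of the biases, and block $i\ge1$ of the weights from input $i$. In epoch $k\ge k_1$, one uniformly chosen block is plastic, with rate $\eta_k=e^{-\sqrt k}$. The number of examples in the epoch is uniform on $\{0,\dots,N_k-1\}$, where $N_k=2\lceil\sqrt k\rceil\lceil\eta_k^{-2}\rceil$. All these choices are independent.

Constants $c,C>0$ may change from line to line. They may depend on $p^*,J,\varphi,k_1$, but not on the state, $k$ or $k_0$. Expectations of increments are conditional on the past.

**One-step estimates.** Suppose neuron $j$ wins, let $\chi=\mathbf 1[x_i=m]$, and let $u'$ be the updated value of a plastic $u=u_{jim}$. Since $\eta\le u$, we have $\log u+\eta(1/u-1)\le\log u+1-u\le0$. So weights are never clipped from above. From $1+y\le e^y\le1+y+y^2$ for $|y|\le1$, and allowing for the floor,

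$$0\le u'-(1-\eta)u-\eta\chi\le\eta^2(1+\chi/u).\tag{4}$$

Hence $|\Delta u|\le C\eta$, and $c\le s_{ji}\le M$ at all times. It follows that $|\log(\tilde q/q)|\le C\sigma$ and $\tilde q\le1$. The probability of the outcome $(\mathbf x,j)$ therefore satisfies

$$P(\mathbf x,j)=\frac{g(\mathbf x)\,v_j\prod_iu_{jix_i}}{\tilde q(\mathbf x)}=v_j\mu_j(\mathbf x)r(\mathbf x)\,(1+O(\sigma)),\qquad P(\mathbf x,j)\ge c\,\mu_j(\mathbf x).\tag{5}$$

Let $P_j\ge c$ be the probability that $j$ wins, and $P_{jim}$ the probability that $j$ wins and $x_i=m$. Summing (4) over $m$ gives, for a plastic block $i$,

$$\mathbb E\Delta\sigma_i\le-c\eta\sigma_i+C\eta^2\Big(1+\sum_{j,m}P_{jim}/u_{jim}\Big).\tag{6}$$

Finally, applying $\log Z\le Z-1$ to the normalizing constant $Z$ of the model gives

$$\mathcal U\le\sum_l\,(F^l+C\sigma^l).\tag{7}$$

### The convergence theorem

**Theorem 1.** *Let $p^*$ be strictly positive, let (3) hold, and let the module learn by (1) and (2) from any initial state.*

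*(a) Under the ungated schedule with $k_0=\infty$, $\mathcal U(\theta_n)\to0$ almost surely.*

*(b) Under the ungated schedule with $k_0<\infty$, which satisfies $\sum\eta=\infty$ and $\sum\eta^2<\infty$, the probability that $\mathcal U(\theta_n)\to0$ tends to $1$ as $k_0\to\infty$.*

*(c) Under the gated schedule, $\mathbb E\,\mathcal U\le Ce^{-\sqrt k}$ at the end of epoch $k$. By then at most $Cke^{2\sqrt k}$ examples have been presented.*

By (7), it suffices to control $F$ and $\sigma$ in each population. We first determine the local minima of $F$, then prove (a) and (b), and finally (c).

### Local minima with and without the cap

**Proposition 1.** *If $J>ID/p_{\min}$, every local minimum of $F$ on $\Theta$ with $F<\infty$ has $F=0$.*

*Proof.* At a local minimum the following first-order conditions hold:

- (i) $R_{jim}\le R_j$, with equality if $\mu_{jim}>0$;
- (ii) $R_j\le1$ if $v_j<1/J$, and $R_j\ge1$ if $v_j>\varphi$.

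All sufficiently close points with the same $q$ are also local minima, and have the same $r$. Call neuron $j$ *flat* if $r$ is constant on the support of $\mu_j$. We claim that at most $ID$ neurons are not flat.

The support of $\mu_j$ is a product set. If $j$ is not flat, $r$ therefore differs at two points of the support that differ in one coordinate $i'$, with values $m$ and $m'$. Put $f_j=R_{ji'm}-R_{ji'm'}$, with $r$ held fixed. This is a multi-affine function of $(\mu_{j1},\dots,\mu_{jI})$. It is not identically zero on the product of the faces determined by the supports of these vectors.

We perturb the parameters in rounds $i=1,\dots,I$. In round $i$, let $T_j$ be the space of zero-sum vectors supported on the support of $\mu_{ji}$. With all other parameters fixed, the change of $q$ is a linear function on $\bigoplus_jT_j$. Its kernel $\mathcal K$ has codimension at most $D$.

Call $j$ *pinned* in this round if $\mathcal K$ does not project onto $T_j$. Each pinned $j$ supplies a nonzero vector of $T_j\cap\mathcal K^\perp$. These vectors are independent, so at most $D$ neurons are pinned.

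Let $j$ be a non-flat neuron that has not been pinned in rounds $1,\dots,i$. Suppose that $f_j$, with its first $i-1$ arguments fixed at their current values, is not identically zero. The values of the $i$-th argument that make it identically zero form a proper affine subspace or the empty set. So does their preimage in $\mathcal K$. An arbitrarily small move in $\mathcal K$ avoids these finitely many sets, and preserves $q$ and all supports.

After $I$ rounds, a non-flat neuron that was never pinned would have $f_j\ne0$ at a local minimum. This contradicts (i) and proves the claim.

Let $r_0=\min r$. If $r_0>1$, then (ii) puts every $v_j$ at $1/J$. Then $|q|=1\ge|g|$, contradicting $g>q$. Hence $r_0\le1$.

If $r(\mathbf x)=r_0$, then $q(\mathbf x)\ge p_{\min}>ID/J$. The non-flat neurons contribute at most $ID/J$ to $q(\mathbf x)$. So some flat neuron $j$ has $\mathbf x$ in its support, and $R_j=r_0$. By (i), $R_{jim}\le r_0$ for all $i,m$. But $R_{jim}$ is an average of $r\ge r_0$ that gives positive weight to $\mathbf x$ with $x_i$ replaced by $m$. Thus $r=r_0$ at every neighbour of $\mathbf x$, and so on all of $X$.

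If $r_0<1$, then (ii) gives $|q|=J\varphi\le|g|$, contradicting $q>g$. Hence $r\equiv1$. ∎

**Proposition 2.** *Let $X=\{0,1\}^3$ and $L=2$. For both $l$, let $128\,p^*(\mathbf x,l)$ equal $36,3,6,1$ when $\mathbf x$ has $0,1,2,3$ ones. Without bounds on the biases, for every $J\ge2$, $\mathcal U$ has a local minimum of value greater than $0.05$ on the closed set of normalized parameters.*

*Proof.* In each population, let neuron $1$ be uniform, with $v_1=1/4$. Let the other neurons be point masses at $\mathbf 0$, with total weight $1/4$. Then $q(\mathbf 0)=g(\mathbf 0)$, and $q=4/128$ elsewhere.

At nearby parameters write $q=q_1+q'$, where $q_1=v_1\mu_1$. Dropping the term at $\mathbf 0$ and using convexity in $q$,

$$F\ge\sum_{\mathbf x\ne\mathbf 0}\Big(g\log\frac g{q_1}-g+q_1\Big)+\sum_{\mathbf x\ne\mathbf 0}\Big(1-\frac g{q_1}\Big)q',$$

with equality at the given point.

Write $q_1=\exp(t_0+\sum_it_ix_i)$. The first sum is convex in $t$. Its gradient vanishes at the given point, because $128(q_1-g)$ equals $1,-2,3$ at patterns with $1,2,3$ ones, and $3-6+3=1-4+3=0$.

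The second sum is nonnegative nearby. Its coefficients are close to $1/4$ at patterns with a single one, and are bounded elsewhere. The mass of $q'$ at patterns with several ones is of smaller order than its mass at patterns with a single one.

So the point is a local minimum of each $F^l$. When the total weight is $1$, we have $\mathcal U=F^1+F^2$. The value is $(9\log\frac34+18\log\frac32+\log\frac14)/64>0.05$. ∎

### Proof of convergence under the ungated schedule

We use two published facts.

- *Łojasiewicz (1965).* Near a critical point $y_0$ of a real-analytic function $f$, one has $|f(y)-f(y_0)|\le C|\nabla f(y)|$.
- *van den Dries (1986).* A positive function on $(0,\rho_0)$ that is first-order definable from polynomials and analytic functions restricted to compact boxes is at least $\rho^K$ for some $K\ge1$ and all small $\rho$.

Throughout, $k$ is large and $\eta=\eta_k$. Note that $\eta_k/3\le\eta_{k+1}\le\eta_k$.

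**Lemma 1 (boundedness).** *There is a constant $H$ such that $\Pr(F(\theta_n)>H)\le De^{-c/\eta}$ at every time $n$ of stage $k$.*

*Proof.* Consider the preceding $N=\lceil1/\eta\rceil$ steps. By Chernoff's bound, outside an event of the stated probability, every $(\mathbf x,l)$ is presented at least $p_{\min}N/2$ times. Some neuron $j$ wins a fraction $1/J$ of these presentations. By (4), $u_{jix_i}\ge\eta(1-3\eta)^Np_{\min}N/(2J)\ge c$ for every $i$. Hence $q\ge c$. ∎

**A Lyapunov function.** To account for clipping of the biases, let $\psi$ fix the midpoint of the bias interval $\mathcal B=[\log\varphi,-\log J]$ and have derivative

$$\psi'(b)=\min\{1,\operatorname{dist}(b,\mathbb R\setminus\mathcal B)/\sqrt\eta\}.$$

For a large constant $C_1$, put

$$V=F(\mu,e^{\psi(b)})+C_1\sigma,\qquad V^\circ=F(\mu,v)+C_1\sigma.$$

Then $|V-V^\circ|\le C\sqrt\eta$, and $V^\circ$ does not depend on $\eta$.

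**Lemma 2 (descent).** *There is a finite set $\mathcal C$, independent of $\eta$, such that whenever $F\le H+1$, the increments of $V$ and $\sigma$ are at most $C\eta$ in absolute value, and*

$$\mathbb E\Delta\sigma\le-c\eta\sigma+C\eta^2,\qquad \mathbb E\Delta V\le-c\eta\operatorname{dist}(V,\mathcal C)^2+C\eta^{3/2}.$$

*Proof.* In this region $q\ge c$. So $r$ and the first two derivatives of $F$ are bounded, which gives the bounds on the increments. By (5), $P_{jim}\le Cu_{jim}$, and (6) gives the first inequality.

By (4), $\mathbb E\Delta u_{jim}=\eta(P_{jim}-P_ju_{jim})+O(\eta^2)$. Using (5) and $s_{ji}=1+O(\sigma)$,

$$\mathbb E\Delta\mu_{jim}=\eta\,v_j\mu_{jim}(R_{jim}-R_j)+O(\eta\sigma+\eta^2).$$

Clipping does not change $\psi(b)$, and $\psi'$ is $\eta^{-1/2}$-Lipschitz. Hence

$$\mathbb E\Delta\psi(b_j)=\eta\,\psi'(b_j)(R_j-1)+O(\eta\sigma+\eta^{3/2}).$$

For large $C_1$, Taylor's formula now gives $\mathbb E\Delta V\le-\eta(G+\sigma)+C\eta^{3/2}$, where

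$$G=\sum_{j,i,m}v_j^2\mu_{jim}(R_{jim}-R_j)^2+\sum_jv_j\psi'(b_j)(R_j-1)^2.$$

Write $\mu_{jim}=y_{jim}^2$ with $y_{ji}$ on a unit sphere. Write $b_j$ as the midpoint of $\mathcal B$ plus its half-length times $\sin\omega_j$. Then $F$ is analytic near the compact set $\{F\le H+1\}$ in a product of spheres and circles. Since $\cos^2\omega_j\le C\psi'(b_j)$, its gradient there satisfies $|\nabla F|^2\le CG$.

By the Łojasiewicz inequality and compactness, the set $\mathcal C$ of critical values in $[0,H+1]$ is finite, and $\operatorname{dist}(F,\mathcal C)\le C|\nabla F|$. Thus $\operatorname{dist}(V,\mathcal C)^2\le C(G+\sigma+\eta)$, and the second inequality follows. ∎

The next lemma is a standard drift estimate (cf. Hajek, 1982).

**Lemma 3.** *Let $0<h\le1$ and $a'-a\le C$. Let $Y$ be adapted, with $Y_0\le a'-h$. Suppose that, before a stopping time $\tau$, $|\Delta Y|\le C\eta$, and $\mathbb E\Delta Y\le-ch^2\eta$ whenever $Y\in[a,a']$. With probability at least $1-2e^{-c'h^3/\eta}$, within $C'/(h^2\eta)$ steps either $\tau$ occurs or $Y$ falls below $a$, in both cases before $Y$ exceeds $a'$.*

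*Proof.* For small $c_2$, and then small $c_3$, the process $\exp(c_2h^2Y_t/\eta+c_3h^4t)$ is a supermartingale until $\tau$ or the exit from $[a,a']$. Markov's inequality bounds the probability of exiting upwards, and the probability of not having stopped after $C'/(h^2\eta)$ steps. ∎

The rule can follow any short segment in $\Theta$ if the outcomes cooperate.

**Lemma 4 (steering).** *Let $F\le H+1$, let $\xi=(\mu,v)$ be the current normalized parameters, and let $\zeta\in\Theta$. Let $\sqrt\eta\le\rho\le c$, and put $\xi'=(1-\rho)\xi+\rho\zeta$. There is a sequence of at most $C\rho/\eta$ outcomes, of probability at least $\exp(-C\rho\,\eta^{-1}\log(1/\eta))$, after which*

$$V\le F(\xi')+C_1\sigma+C\sqrt\eta.$$

*Here $\sigma$ is the value before the sequence.*

*Proof.* Let $N=\lceil4\rho/(\varphi\eta)\rceil\le1/\eta$ and $\beta=1-(1-\eta)^N\ge\rho$. The bias part of $\xi'$ equals $(1-\beta)v+\beta\nu$ for some $\nu\in[\varphi,1/J]^J$, and $\sum_j\nu_j\le1$.

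Choose $N$ winners and idle steps so that, after $t$ steps, neuron $j$ has won $t\nu_j+\delta_{j,t}$ times with $|\delta_{j,t}|\le C$. Always choosing the option with the largest deficit achieves this.

*Biases.* Let $\bar v_{t+1}=(1-\eta)\bar v_t+\eta\nu_j$ with $\bar v_0=v_j$, and put $y_t=v_{j,t}-\bar v_t-\eta\delta_{j,t}$. Before clipping, $y_{t+1}=(1-\eta)y_t+O(\eta^2)$. Clipping moves $v_j$ towards $\bar v$, which lies in the allowed interval. Hence $|y_{t+1}|\le\max\{(1-\eta)|y_t|+C\eta^2,\,C\eta\}$. So the biases end within $C\eta$ of their targets.

*Weights.* Neuron $j$ wins $n_j\ge3\rho/\eta$ times, so $\beta_j=1-(1-\eta)^{n_j}\ge\rho$. The target for $\mu_{ji}$ is thus $(1-\beta_j)\mu_{ji}+\beta_j\nu_{ji}$ for a probability vector $\nu_{ji}$.

During the wins of $j$, present the values $1,\dots,M_i$ of input $i$ in consecutive runs. Choose the run lengths so that the recursion $u\mapsto(1-\eta)u+\eta\chi$ ends at $(1-\beta_j)u_{ji}+\beta_j\nu_{ji}+O(\eta)$. At the $t$-th win of a run, the active weight has $u\ge c\eta t$. The errors in (4) therefore sum to $O(\eta\log(1/\eta))$.

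Up to errors of this order, $|s_{ji}-1|$ is multiplied by $1-\beta_j$, and $\mu_{ji}$ misses its target by at most $C\beta_j|s_{ji}-1|$. For large $C_1$, the decrease of $C_1\sigma$ pays for the effect of this miss on $F$.

Finally, each prescribed outcome has probability at least $c\eta^I$, by (5) and because $L\ge2$. ∎

*Proof of Theorem 1(a) and (b).*

**Step 1: $F$ converges to a point of $\mathcal C$.** We have $\sum_k2^ke^{-c/\eta_k}<\infty$ for every $c>0$. By Lemma 1, almost surely $F\le H$ at all large times.

Fix $h\in(0,1]$ and an interval $[a,a']$ of length at least $2h$, at distance at least $h$ from $\mathcal C$. Apply Lemmas 2 and 3 at every time at which $V\in[a,a'-h]$, with $\tau$ the next time that $F>H$. A run that enters the next stage keeps its function $\psi$, and the change of rate affects only the constants.

The failure probabilities are summable. So almost surely, at all large times, $V$ passes from $[a,a'-h]$ to below $a$ before it exceeds $a'$. The sequence $V^\circ$ is eventually bounded, has vanishing increments, and differs from $V$ by $o(1)$. It therefore neither crosses $[a,a']$ upwards infinitely often nor converges to a point of $(a,a'-h)$.

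Letting $a,a',h$ range over the rationals shows that $V^\circ$ converges to a point of $\mathcal C$. The same argument applied to $\sigma$ gives $\sigma\to0$. So $F$ has the same limit as $V^\circ$.

**Step 2: for $k_0=\infty$ the limit is zero.** Let $f\in\mathcal C$ with $0<f\le H$. Choose $\delta<\min\{f,1\}/4$ such that $f$ is the only point of $\mathcal C$ within $4\delta$ of $f$. Let $\mathcal A$ be the set of states with $|F-f|\le\delta$ and $C_1\sigma\le\delta$.

For $0<\rho<1/2$, define

$$\Omega(\rho)=\min_{\xi\in\Theta:\ |F(\xi)-f|\le\delta}\Big[F(\xi)-\min_{\zeta\in\Theta}F\big((1-\rho)\xi+\rho\zeta\big)\Big].$$

The set $(1-\rho)\xi+\rho\Theta$ is a neighbourhood of $\xi$ in the polytope $\Theta$. By Proposition 1 and compactness, $\Omega(\rho)>0$. All points involved have $q\ge c$, so van den Dries' theorem gives $\Omega(\rho)\ge\rho^K$ for small $\rho$.

Put $h=\eta^{1/5}$ and $\rho=(4h)^{1/K}$. Since $h^2\gg\sqrt\eta$, Lemmas 2 and 3 apply to intervals at distance $h$ from $\mathcal C$. Start anywhere in $\mathcal A$ and stop on leaving it. Consider three consecutive events.

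1. $V$ falls below $f+h$. By Lemma 3 on $[f+h,f+3\delta]$, this has probability at least $1/2$.
2. The outcomes of Lemma 4 occur for a minimizing $\zeta$. This lowers $V$ by at least $4h-C\sqrt\eta\ge3h$.
3. $V$ falls below $f-2\delta$, which is impossible inside $\mathcal A$. By Lemma 3 on $[f-2\delta,f-h]$, this has probability at least $1/2$.

So the process leaves $\mathcal A$ within $\eta^{-2}$ steps with probability at least

$$\tfrac14\exp\big(-C\eta^{-1+1/(5K)}\log(1/\eta)\big)\ge2^{-k/2},$$

where we used $1/\eta=k\log k$. Stage $k$ allows $\lfloor2^k/\lceil\eta^{-2}\rceil\rfloor$ attempts. The probability of staying in $\mathcal A$ throughout stage $k$ therefore tends to zero. Hence $F\to f$ has probability zero, which proves (a).

**Step 3: finite $k_0$.** Choose $f_0>0$ smaller than every positive element of $\mathcal C$. Up to the end of stage $k_0$, the process coincides with that of (a). So at that time $V^\circ<f_0/4$ with probability tending to $1$ as $k_0\to\infty$.

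By the estimates of Step 1, the probability that $V^\circ$ later crosses $[f_0/2,f_0]$ upwards is at most $C\sum_{k\ge k_0}2^ke^{-ck\log k}$, which tends to zero. If there is no such crossing, the limit in Step 1 is zero. ∎

### Proof of the convergence rate under the gated schedule

Let $F^B$ be the minimum of $F$ over block $B$, with the other normalized parameters fixed. It is constant while only $B$ is plastic. Call a point of $\Theta$ *$\kappa$-rounded* if all but at most $ID$ neurons have $\max_{\mathbf x}\mu_j(\mathbf x)\ge1-\kappa$.

We show that a rounded point can be improved by a fixed fraction within one block, and that the fluctuations of STDP produce rounded points with probability bounded below.

**Lemma 5.** *There are $\kappa,c>0$ such that every $\kappa$-rounded point with $F<\infty$ has $\min_BF^B\le(1-c)F$.*

*Proof.* Let $a=q(\mathbf x)=\min q$, so that $F\le\log(1/a)+1$. Some neuron has $a/J\le v_j\mu_j(\mathbf x)\le a$, and hence $\mu_{jix_i}\le(a/\varphi)^{1/I}$ for some $i$. Average $\mu_{ji}$ with the point mass at $x_i$. This at worst halves $q$, and it multiplies $q(\mathbf x)$ by at least $ca^{-1/I}$. So $F$ falls by at least $(p_{\min}/I)\log(1/a)-C$. This proves the lemma for $a$ below some constant.

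Otherwise $\gamma=\max|r-1|\le C$, and $F\le\sum q(r-1)^2\le\gamma^2$. We may assume $\gamma>0$. It suffices to find a change $q\mapsto q+td$ within one block, feasible for $0\le t\le c\gamma$, with $\sum|d|\le2$ and $\sum(r-1)d\ge c\gamma$. Indeed, $F$ then falls by at least $c\gamma t-Ct^2$.

Let $\gamma'=c_1\gamma$, with the constant $c_1$ so small that $\gamma'\le\min\{\gamma/2,1/4\}$.

- If $\min r\ge1+\gamma'$, raise the biases. The available room is $1-|q|\ge|g|-|q|\ge\gamma'|q|$.
- If $\max r\le1-\gamma'$, lower the biases. The available room is $|q|-J\varphi\ge|q|-|g|\ge\gamma'|q|$.

In the remaining case, $\max r-\min r\ge\gamma'$ and $\min r<1+\gamma'$. Walk from a minimizer of $r$ to a maximizer, changing one coordinate at a time, and stop when $r$ first reaches $\min r+\gamma'$. Some step $\mathbf x\to\mathbf y$, in a coordinate $i$, has $r(\mathbf x)\le3/2$ and $r(\mathbf y)-r(\mathbf x)\ge\gamma'/I$.

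By (3), $q(\mathbf x)\ge2p_{\min}/3>ID/J+\kappa$ if $\kappa<p_{\min}/6$. So some neuron has $\mu_j(\mathbf x)\ge1-\kappa$. For this neuron,

$$R_{jiy_i}-R_j\ge\gamma'/I-4\kappa\gamma\ge c\gamma$$

if $\kappa$ is small. Move $\mu_{ji}$ towards the point mass at $y_i$. ∎

**Tilted outcomes.** For a block $i\ge1$, a set $S$ of neurons and values $(m_j)_{j\in S}$, define

$$Q(\mathbf x,j)=P(\mathbf x,j)+\lambda\,\mathbf 1[j\in S]\,\mu_j(\mathbf x)\big(\mathbf 1[x_i=m_j]-\mu_{jim_j}\big).$$

By (5), for $0\le\lambda\le c$ this is an outcome distribution with $Q_j=P_j$ and $D_{KL}(Q\|P)\le C\lambda^2$. Inequality (6) holds under $Q$, with $Q_{jim}$ in place of $P_{jim}$. The tilt is only a device of the proof.

**Lemma 6.** *Let only block $B$ be plastic, let $N\ge\eta^{-2}$, and let $T$ be uniform on $\{0,\dots,N-1\}$.*

*(i) Let $B=i\ge1$, with outcomes drawn from $Q$. Then $\mathbb E\sigma_i(\theta_T)\le C\eta$. Further, let $\mu^*$ be any normalized value of block $i$, with objective $F^*<\infty$, such that $\mu_j^*$ is the point mass at $m_j$ for $j\in S$. Put $\Phi=-\sum_{j,m}\mu^*_{jm}w_{jim}\ge0$. Then*

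$$\mathbb EF(\theta_T)-F^*+\frac\lambda M\,\mathbb E\sum_{j\in S}\big(1-\mu_{jim_j}(T)\big)\le\frac{\Phi(\theta_0)}{\eta N}+C\Big(\eta+\sum_{i'\ne i}\sigma_{i'}\Big).\tag{8}$$

*(ii) If $B=0$, then $\mathbb EF(\theta_T)-F^0\le C(\eta+\sigma)$.*

*The constants do not depend on $\lambda$.*

*Proof.* (i) Clipping only raises weights, so

$$\mathbb E\Delta w_{jim}\ge\eta\,(Q_{jim}/u_{jim}-P_j).\tag{9}$$

Since $\log\eta\le w\le0$, the time average of $\mathbb E[Q_{jim}/u_{jim}]$ is at most $1+\log(1/\eta)/(\eta N)\le2$. Summing (6) over time gives $\mathbb E\sigma_i(\theta_T)\le C/(\eta N)+C\eta\le C\eta$.

Let $\tilde q^*$ be $\tilde q$ with the weights $u$ of block $i$ replaced by $\mu^*$. By (5),

$$\sum_{j,m}\mu^*_{jm}\Big(\frac{P_{jim}}{u_{jim}}-P_j\Big)=\sum_{\mathbf x}g\Big(\frac{\tilde q^*}{\tilde q}-1\Big)\ge\sum_{\mathbf x}g\log\frac{\tilde q^*}{\tilde q}\ge F-F^*-C\sigma.$$

The tilt adds $\lambda\sum_{j\in S}(1-\mu_{jim_j})/s_{ji}$ to the left side. By (9), the resulting quantity is at most $-\mathbb E\Delta\Phi/\eta$. Summing over time gives (8).

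(ii) Let $v^*$ be optimal for block $0$, and let $\tilde q^*$ be $\tilde q$ with $v$ replaced by $v^*$. The potential $\Phi=\sum_j(v_j-v_j^*b_j)$ is bounded, and clipping does not increase it. Moreover,

$$\mathbb E\Delta\Phi\le\eta\sum_j(v_j-v_j^*)\Big(\frac{P_j}{v_j}-1\Big)+C\eta^2=-\eta\Big[\sum_{\mathbf x}g\Big(\frac{\tilde q^*}{\tilde q}-1\Big)+\sum_j(v_j-v^*_j)\Big]+C\eta^2.$$

The bracket is at least $F-F^0-C\sigma$. Sum over time. ∎

We always have $\Phi(\theta_0)\le J\log(1/\eta)$ in (8). Taking $\lambda=0$ and an optimal $\mu^*$ therefore gives

$$\mathbb EF(\theta_T)-F^i\le C\Big(\eta+\sum_{i'\ne i}\sigma_{i'}\Big)\qquad\text{if }N\ge\eta^{-2}\log(1/\eta).\tag{10}$$

**Lemma 7 (rounding).** *There is a constant $A$ with the following property. Fix $\kappa',A'>0$, and let $k$ be large. Suppose block $i\ge1$ is plastic in epoch $k$, and $\sum_{i'\ne i}\sigma_{i'}\le A'\eta$. Then, with probability at least $c(\kappa',A')>0$, the epoch ends with $\sigma_i\le A\eta$ and with $\max_m\mu_{jim}\ge1-\kappa'$ for all but at most $D$ neurons.*

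*Proof.* Replace the length of the epoch by $T_1+T_2$. Here $T_1$ is uniform on $\{0,\dots,N_k/2-1\}$, and $T_2$ is independent and uniform on $\{0,\dots,\lceil\eta^{-2}\rceil-1\}$. The sum is smaller than $N_k$ and takes each value with probability at most $2/N_k$. So the replacement at most doubles the probability of any event.

By (10), $\mathbb EF(\theta_{T_1})-F^i\le C\eta$. At time $T_1$, consider the polytope of normalized values of block $i$ that give the current $q$. It is defined by nonnegativity and $J+D$ linear equations. Each vertex thus has at most $J+D$ nonzero entries, so at least $J-D$ of its $J$ vectors are point masses.

The potential $\Phi$ is linear in $\mu^*$. At the current value $\mu^*_j=\mu_{ji}$, it is a sum of entropies and terms $-\log s_{ji}$, and so is at most $C$. Hence some vertex $\mu^*$ has $\Phi\le C$. Its objective is $F^*=F(\theta_{T_1})$.

Let $S$ and $(m_j)$ describe the point masses of this vertex. Run the last $T_2$ steps under $Q$ with $\lambda=\Lambda\eta$. Since $F\ge F^i$ throughout, (8) gives

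$$\mathbb E_Q\sum_{j\in S}(1-\mu_{jim_j})\le C/\Lambda$$

at the end of the epoch, with $C$ independent of $\Lambda$. Also $\mathbb E_Q\sigma_i\le C\eta$, with $C$ independent of $\Lambda$ and $A'$. For large constants $\Lambda$ and $A$, the desired event $E$ thus has $Q$-probability at least $1/2$.

The relative entropy of the tilted path law with respect to the true one is at most $C\lambda^2\lceil\eta^{-2}\rceil\le C\Lambda^2$. By the data-processing inequality, it is at least $Q(E)\log(1/P(E))-\log2$. Hence $P(E)\ge c$. ∎

*Proof of Theorem 1(c).* Let $\theta^k$ be the state at the start of epoch $k$, and $B_k$ the plastic block. By Lemma 6(i),

$$\mathbb E\sigma_i(\theta^{k+1})\le\frac I{I+1}\,\mathbb E\sigma_i(\theta^k)+C\eta_k.$$

Since $\eta_{k+1}/\eta_k\to1$, this gives $\mathbb E\sigma(\theta^k)\le C\eta_k$. Put $e_k=F(\theta^{k+1})-F^{B_k}(\theta^k)\ge0$. By (10) and Lemma 6(ii), $\mathbb Ee_k\le C\eta_k$.

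Consider the $2I+1$ epochs starting with $k$. Let $E$ be the event that all of the following occur.

1. The first $I$ epochs use blocks $1,\dots,I$, and each ends with $\sigma_i\le C\eta_k$.
2. The next $I$ epochs use blocks $1,\dots,I$ again, and each has the outcome of Lemma 7 with $\kappa'=\kappa/I$.
3. The last epoch uses a block that minimizes $F^B$.

By Lemma 6(i), Markov's inequality and Lemma 7, $\Pr(E\mid\theta^k)\ge c$ for all large $k$ and every $\theta^k$. On $E$, the state before the last epoch is $\kappa$-rounded. Every epoch $t$ raises $F$ by at most $e_t$. Lemma 5 therefore gives

$$F(\theta^{k+2I+1})\le(1-c\mathbf 1_E)\,F(\theta^k)+\sum_{t=k}^{k+2I}e_t.$$

Taking expectations, $\mathbb EF(\theta^{k+2I+1})\le(1-c)\,\mathbb EF(\theta^k)+C\eta_k$. Hence $\mathbb EF(\theta^k)\le C\eta_k$, and (7) gives the bound on $\mathcal U$. The number of examples is at most $\sum_{t\le k}N_t\le Cke^{2\sqrt k}$. ∎

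### Networks of recursively interconnected modules

Let $p^*(y^1,\dots,y^K)$ be strictly positive, with each variable taking at least two values. Module $t$ has output $y^t$, and its inputs are a nonempty set of other variables that contains the Markov blanket of $y^t$. It learns the corresponding marginal of $p^*$, with error $\mathcal U_t$.

We idealize sampling as follows. In a fixed cyclic order, each unclamped variable is redrawn from the conditional distribution of its module. Let $\pi_\theta$ be the stationary distribution of one sweep, given evidence $\mathbf e$, which may be empty.

**Theorem 2.** *If every module satisfies the assumptions of Theorem 1, then conclusions (a)–(c) hold with $\mathcal U$ replaced by $\|\pi_\theta-p^*(\cdot\mid\mathbf e)\|_{TV}^2$.*

*Proof.* Let $W_\theta$ be the transition matrix of a sweep, and $W_*$ the one formed from the true conditionals. Then $W_*$ preserves $\pi_*=p^*(\cdot\mid\mathbf e)$. Its entries are positive, so it contracts total variation distances by a factor $1-c$.

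By Pinsker's inequality and positivity of $p^*$, each learnt conditional is within $C\sqrt{\mathcal U_t}$ of the true one. Hence

$$\|\pi_\theta-\pi_*\|\le\|\pi_\theta(W_\theta-W_*)\|+\|(\pi_\theta-\pi_*)W_*\|\le C\sum_t\sqrt{\mathcal U_t}+(1-c)\|\pi_\theta-\pi_*\|.$$

Thus $\|\pi_\theta-\pi_*\|^2\le C\sum_t\mathcal U_t$. Apply Theorem 1 to each module. ∎
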